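# Squared-Error Limits of Privacy Mechanism Design with Estimated Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Pointwise maximal leakage (PML) is defined relative to the distribution of the data, which in practice has to be estimated. Grosse, Saeidian, Oechtering and Skoglund therefore require $\varepsilon$-PML on an $\ell_1$-ball around the estimate. They show that it suffices to design for the estimate alone with a reduced budget $\varepsilon'$. We determine how far this approach can be improved for squared error in $\mathbb R^d$. For every distribution with finite second moment, every radius $\beta<1$ and every $\varepsilon>\log 4$, we characterize the optimal distortion on the ball, up to absolute constant factors in the distortion, in $\beta$ and in $e^{-\varepsilon}$.

The remaining results concern isotropic normal data, fixed $d$ and large budgets. The optimal mechanism for the ball beats the best reduced-budget design by a factor of order $e^{2(\varepsilon-\varepsilon')/(d+2)}$. At a fixed radius, however, it is only a constant factor better than local differential privacy. Using the normal model does exponentially better. If the mean and variance are estimated from a fixed number $m\ge2$ of samples, with fixed failure probabilities, the best distortion of any design is $e^{-(E+o(1))\varepsilon}$. Here $E=2/\max\{d,\,d+2-d/\kappa\}$, and $\kappa$ is an explicit ratio of chi-square quantiles. Matching the known-distribution distortion within a constant factor takes $\Theta(\varepsilon^2\log(1/\delta))$ samples for $d\le2$ and $\Theta(\log(1/\delta))$ samples for $d\ge3$, where $\delta$ is the probability over the samples that privacy fails.

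## I. Introduction

A measurement such as an income or a location is usually perturbed before it is shared. The designer of the perturbation wants the released value $Y$ to be close to the private value $X$, while limiting what an observer can infer about $X$.

*Local differential privacy* (LDP) [2] imposes such a limit without reference to the distribution of $X$. *Pointwise maximal leakage* (PML) [3] instead bounds the factor by which any single outcome can raise the probability of an event concerning $X$. When the distribution is known, PML admits more accurate mechanisms [4]. When it is required for all distributions, PML coincides with LDP [5].

Grosse et al. [1] study the case between these extremes, in which a distribution on a finite alphabet is estimated from $m$ samples. They surround the estimate with an $\ell_1$-ball whose radius $\beta$ shrinks like $m^{-1/2}$, and require $\varepsilon$-PML throughout the ball. They describe the feasible mechanisms by linear constraints. They also show that every mechanism satisfying $\varepsilon'$-PML for the estimate is feasible, where $e^{-\varepsilon'}=e^{-\varepsilon}+\beta/2$. They note that this shortcut need not be optimal. As directions for further work, they propose quantization and the normal model with unknown mean and variance.

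This procedure can lose accuracy in two places: when the design for the ball is replaced by a reduced budget, and when the samples are replaced by a ball. We measure both losses for squared error. For normal data, each can be exponential in $\varepsilon$. We then find the limit that no use of the samples can pass.

### A. Overview of Contributions and Outline

Section III develops a converse and a construction for general sets of distributions. From these we obtain the following results. All but the first concern isotropic normal data in a fixed dimension $d$, with large budgets.

- For every distribution with finite second moment, $\beta<1$ and $\varepsilon>\log4$, we bound the optimal distortion on an $\ell_1$-ball from both sides by one explicit functional. The bounds differ by absolute constant factors in its value and its arguments (Theorem 1).
- The reduced-budget design can be improved by a factor of order $e^{2(\varepsilon-\varepsilon')/(d+2)}$ and no more. Every ball of fixed positive radius has the distortion exponent $2/(d+2)$ of LDP (Corollary 1, Remark 1).
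- We determine the optimal distortion, up to constants, when the variance is uncertain by a factor $\kappa$. Its exponent moves continuously from the known-distribution value to the LDP value as $\kappa$ grows. For $d\ge3$, it is unaffected until $\kappa=d/2$ (Theorem 2, Corollary 2).
- For each $m\ge2$ and fixed failure probabilities, we find the exact optimal exponent over all designs that use $m$ samples with unknown mean and variance (Theorem 3).
- The number of samples needed to come within a constant factor of the known-distribution optimum is of order $\varepsilon^2\log(1/\delta)$ for $d\le2$ and $\log(1/\delta)$ for $d\ge3$ (Theorem 4). An $\ell_1$-ball of radius $m^{-1/2}$ needs order $e^{2\varepsilon}$ samples.

Section VII discusses related work, and Section VIII concludes. Longer proofs are in the appendices.

## II. Preliminaries and Notation

The private variable $X$ takes values in a Borel set $\mathcal X\subseteq\mathbb R^d$, which may be finite. Its distribution $P$ has finite second moment. We write $|\cdot|$ for the Euclidean norm, $B(y,r)$ for the open ball, and $Q[f]=\int f\,dQ$. Logarithms are natural, and throughout
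$$a:=e^{-\varepsilon}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $d$, unless other dependence is stated.

### A. Pointwise Maximal Leakage

A mechanism $W$ is a Markov kernel from $\mathcal X$ to $\mathbb R^d$. Its output distribution for input distribution $Q$ is denoted by $QW$.

**Definition 1** ($\varepsilon$-PML, cf. [3], [6]). A mechanism $W$ satisfies *$\varepsilon$-PML with respect to $Q$* if
$$W(A|x)\le e^\varepsilon\,QW(A)\quad\text{for all }x\in\mathcal X\text{ and all Borel sets }A. \tag{1}$$

For finite alphabets and $Q$ of full support, this is the almost-sure guarantee used in [1]. Condition (1) is preserved by post-processing, so nothing is lost by letting the output itself be the estimate of $X$.

### B. Uncertainty Sets and Distortion

Let $\mathcal M(\varepsilon,\mathcal P)$ be the set of mechanisms that satisfy (1) for all $Q\in\mathcal P$. As in the design problem of [1], utility is evaluated at one reference distribution $P$:
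$$D(W):=\mathbb E|X-Y|^2,\qquad D^*(\varepsilon,\mathcal P):=\inf_{W\in\mathcal M(\varepsilon,\mathcal P)}D(W).$$
The known-distribution optimum is $D_0(\varepsilon):=D^*(\varepsilon,\{P\})$.

Let $\mathcal B_\beta(P):=\{Q:\|Q-P\|_1\le\beta\}$, and define the *reduced budget* $\varepsilon'$ by
$$e^{-\varepsilon'}=e^{-\varepsilon}+\beta/2. \tag{2}$$
For $0\le f\le1$ and $Q\in\mathcal B_\beta(P)$, we have $Q[f]\ge P[f]-\beta/2$. Hence the inclusion $\mathcal M(\varepsilon',\{P\})\subseteq\mathcal M(\varepsilon,\mathcal B_\beta(P))$ of [1, Sec. V] holds on any alphabet. The best reduced-budget design has distortion $D_0(\varepsilon')$.

## III. Distortion for Sets of Distributions

### A. A Converse

We first reduce lower bounds to a question about a single output. Given a set $\mathcal Q$ of distributions, call $f:\mathcal X\to[0,1]$ *feasible* if $Q[f]\ge a$ for all $Q\in\mathcal Q$.

**Lemma 1.** Let $\mathcal Q$ be a nonempty set of distributions that are absolutely continuous with respect to $P$. There is a function $\rho:\mathbb R^d\to[0,\infty)$ such that $\mathbb E\rho(X)^2\le8D^*(\varepsilon,\mathcal Q)$ and the following holds. For every $y$ and every $r>\rho(y)$, some feasible $f$ satisfies
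$$P[f]\le2P(B(y,r)),\qquad P\big[f\,|\cdot-y|^2\big]\le r^2P(B(y,r)). \tag{3}$$

*Proof.* Define
$$\rho(y)^2:=2\inf_{f\text{ feasible}}\frac{P[f\,|\cdot-y|^2]}{P[f]}.$$
If $r>\rho(y)$, some feasible $f$ has ratio at most $r^2/2$. By Markov's inequality, at least half of $P[f]$ then comes from $B(y,r)$. This gives (3).

Now let $W\in\mathcal M(\varepsilon,\mathcal Q)$ and fix $Q_0\in\mathcal Q$. By (1), $W$ has a jointly measurable density $w(y|x)\le e^\varepsilon$ with respect to $Q_0W$. Let $M(y)$ be the $P$-essential supremum of $w(y|\cdot)$. For each $Q\in\mathcal Q$, (1) and Fubini's theorem give $M(y)\le e^\varepsilon Q[w(y|\cdot)]$ for almost every $y$. Since $L^1(P)$ is separable, one null set serves all $Q$.

Thus $f_Y:=\min\{1,w(Y|\cdot)/M(Y)\}$ is almost surely feasible. The posterior of $X$ given $Y$ is proportional to $f_Y\,dP$, so $\mathbb E\rho(Y)^2\le2D(W)$. By Minkowski's inequality, $\rho$ is $\sqrt2$-Lipschitz. Therefore
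$$\|\rho(X)\|_{L^2}\le\|\rho(Y)\|_{L^2}+\sqrt{2D(W)}\le2\sqrt{2D(W)}.\qquad\blacksquare$$

### B. Quantizers with Floors

Our mechanisms start from a greedy partition of the kind used for facility location by Mettu and Plaxton [7].

**Lemma 2.** Let $r:\mathbb R^d\to(0,\infty)$ be continuous, with $P(B(y,r(y)))\ge b>0$ for all $y$. There are points $y_1,\dots,y_n$, $n\le1/b$, and a Borel partition $C_1,\dots,C_n$ of $\mathbb R^d$ such that, with $r_j:=r(y_j)$ and $B_j:=B(y_j,r_j)$,
$$B_j\subseteq C_j,\qquad\max\{|x-y_j|,\,r_j\}\le2r(x)\quad\text{for all }x\in C_j.$$

*Proof.* The mass condition forces $r(y)\to\infty$ as $|y|\to\infty$. Start from $F_0=\mathbb R^d$. While the closed set $F_{j-1}$ is nonempty, let $y_j$ minimize $r$ on it, and put
$$F_j:=\{x\in F_{j-1}:|x-y_j|\ge2r(x)\}.$$
For $i<j$ we have $|y_i-y_j|\ge2r_j\ge r_i+r_j$. So the balls are disjoint, and the process stops within $1/b$ steps.

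Assign $B_j$ to $C_j$. Assign every other point to the cell of the step that removed it. The claimed bounds are immediate for these other points.

For $x\in B_j$, it suffices to show $r_j\le2r(x)$. If $x\in F_{j-1}$, then $r_j\le r(x)$. Otherwise $x$ was removed at a step $i<j$, and $2r_j\le|y_j-y_i|<r_j+2r(x)$. $\blacksquare$

A cell may be too light to be released on its own. We compensate by letting other inputs produce the same output with small probability. Given functions $h_j\ge0$, called *floors*, with $H:=\sum_jh_j\le1$, define
$$W(y_j|x):=h_j(x)+(1-H(x))\,\mathbb 1\{x\in C_j\}. \tag{4}$$
Since $W(y_j|x)\le1$, this mechanism satisfies $\varepsilon$-PML with respect to $Q$ whenever $QW(y_j)\ge a$ for all $j$. Moreover, Lemma 2 gives
$$P\big[h_j|\cdot-y_j|^2\big]\le\lambda r_j^2P(B_j)\ \text{ for all }j\quad\Longrightarrow\quad D(W)\le4(1+\lambda)\,\mathbb E\,r(X)^2. \tag{5}$$

## IV. Optimal Distortion under $\ell_1$-Uncertainty

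Two radii govern the distortion on an $\ell_1$-ball. The first measures how large a neighborhood of $y$ can be emptied by a distribution in the ball. The second balances the quantization error of a cell against the cost of a floor that reaches beyond this neighborhood.

**Definition 2.** For $b\in(0,1)$ and $\tau\in[0,1)$, let
$$R_\tau(y):=\inf\{r>0:P(B(y,r))\ge\tau\},$$
$$r_{b,\tau}(y):=\inf\big\{r>0:P(B(y,r))\ge b\max\{1,R_\tau(y)/r\}^2\big\},$$
and $\Psi(b,\tau):=\mathbb E\,r_{b,\tau}(X)^2$.

**Theorem 1.** For every $d$, every $P$ with finite second moment, $0\le\beta<1$ and $\varepsilon>\log4$,
$$\tfrac18\,\Psi\big(e^{-\varepsilon}/2,\ \beta/2\big)\ \le\ D^*(\varepsilon,\mathcal B_\beta(P))\ \le\ 166\,\Psi\big(4e^{-\varepsilon},\ \beta\big).$$

*Proof.* See Appendix A.

The theorem applies to empirical distributions, and it does not need the condition $\beta<2\min_xP(x)$ of [1]. For normal data the two sides have the same order.

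**Corollary 1.** Let $P=\mathcal N(0,I_d)$. There is $\varepsilon_0=\varepsilon_0(d)$ such that, whenever $\varepsilon'\ge\varepsilon_0$ in (2),
$$D^*(\varepsilon,\mathcal B_\beta(P))\asymp D_0(\varepsilon')\,\exp\Big(-\frac{2(\varepsilon-\varepsilon')}{d+2}\Big). \tag{6}$$
Here $D_0(\varepsilon')\asymp J(e^{-\varepsilon'})$, with
$$J(\tau):=\begin{cases}\tau/\log(1/\tau),&d=1,\\ \tau\log(1/\tau),&d=2,\\ \tau^{2/d},&d\ge3.\end{cases}$$

*Proof.* See Appendix B.

**Remark 1.** For $P=\mathcal N(0,I_d)$ and large $\varepsilon$, the optimal distortion under $\varepsilon$-LDP has order $e^{-2\varepsilon/(d+2)}$. The lower bound follows from (6) with a fixed small $\beta$, since an LDP mechanism is private on every ball. The upper bound is shown at the end of Appendix C. Thus the part $\varepsilon-\varepsilon'$ of the budget that the reduced-budget design gives up can still be used, but only at the LDP rate. In particular, a ball of fixed positive radius gains only a constant factor over LDP as $\varepsilon\to\infty$.

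**Remark 2.** By (6), the ratio $D^*(\varepsilon,\mathcal B_\beta(P))/D_0(\varepsilon)$ stays bounded as $\varepsilon\to\infty$ exactly when $\beta=O(e^{-\varepsilon})$. A radius of order $m^{-1/2}$ therefore requires $m=\Omega(e^{2\varepsilon})$ samples, even if the ball is centered at the true distribution.

## V. Optimal Distortion under Uncertain Variance

An $\ell_1$-ball is costly because it contains distributions with holes. A normal model has no holes, but an error in the variance changes the tails by an unbounded factor. From now on, $\mathcal X=\mathbb R^d$ and
$$P:=\mathcal N(0,I_d),\qquad P_\kappa:=\mathcal N(0,I_d/\kappa),\qquad\mathcal Q(\kappa,c_0):=\{Q:Q\ge c_0P_\kappa\},$$
where the inequality is between measures. The parameter $\kappa\ge1$ is the ratio of the actual variance to the smallest variance that must be protected. For example, $\{\mathcal N(0,vI_d):1/\kappa\le v\le1\}$ is contained in $\mathcal Q(\kappa,\kappa^{-d/2})$.

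For $u\ge0$, let $p(u):=e^{-u^2/2}$, and define the three radii
$$g_1(u):=\Big(\frac{a}{p(u)^\kappa}\Big)^{1/d},\qquad g_2(u):=\Big(\frac{a(1+u)^2}{p(u)}\Big)^{1/(d+2)},\qquad s(u):=\frac1{1+u}.$$
At distance $u$ from the origin, a cell of radius about $g_1$ is heavy enough to need no floor. A cell of radius about $g_2$ has a quantization error comparable to the cost of a constant floor. Clipping $X$ at that distance causes an error of about $s$. Put
$$g:=\min\{g_1,g_2,s\},\qquad\Phi_\kappa(a):=\mathbb E\,g(|X|)^2.$$
The next theorem shows that taking the best of these three options at each point is optimal up to a constant.

**Theorem 2.** Fix $K\ge1$ and $c_0\in(0,1]$. For all $\kappa\in[1,K]$, all $\varepsilon\ge\varepsilon_0$ and every set $\mathcal P$ with $P_\kappa\in\mathcal P\subseteq\mathcal Q(\kappa,c_0)$,
$$D^*(\varepsilon,\mathcal P)\asymp\Phi_\kappa(e^{-\varepsilon}).$$
The threshold $\varepsilon_0$ and the implied constants depend only on $d$, $K$ and $c_0$.

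*Proof.* See Appendix C.

To evaluate this expression, define the exponent
$$E_d(\kappa):=\frac{2}{\max\{d,\ d+2-d/\kappa\}}. \tag{7}$$

**Corollary 2.** Fix $\kappa\ge1$, and let $\mathcal P$ be as in Theorem 2. For large $\varepsilon$, with constants depending on $d$, $\kappa$ and $c_0$,
$$D^*(\varepsilon,\mathcal P)\asymp e^{-E_d(\kappa)\varepsilon}\times\begin{cases}1,&\kappa<d/2,\\ \varepsilon^{d/2},&\kappa=d/2,\\ \varepsilon^{d(1-E_d(\kappa))/2},&\kappa>\max\{1,d/2\},\\ \varepsilon^{-1},&\kappa=d=1.\end{cases}$$

*Proof.* See Appendix D.

**Example 1.** For scalar data, $E_1(\kappa)=2\kappa/(3\kappa-1)$. This equals $1$ for a known distribution and $4/5$ if the variance might be half its actual value. It tends to the LDP exponent $2/3$ as $\kappa\to\infty$. For $d\ge3$, any fixed $\kappa<d/2$ costs only a constant factor.

## VI. Mechanism Design from Samples

Let $Z_1,\dots,Z_m$ be independent samples from $\mathcal N(\mu,\sigma^2I_d)$, with $\mu$ and $\sigma$ unknown. A *design* is a measurable, possibly randomized rule that maps the samples to a mechanism $\hat W$. The mechanism is then applied to a fresh draw from the same distribution. The design need not form an estimate or an uncertainty set.

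**Definition 3.** Let $D_m(\varepsilon,\delta,\alpha)$ be the infimum of all $D$ for which some design has both of the following properties for all $\mu\in\mathbb R^d$ and $\sigma>0$.

1. With probability at least $1-\delta$, $\hat W$ satisfies $\varepsilon$-PML with respect to $\mathcal N(\mu,\sigma^2I_d)$.
2. With probability at least $1-\alpha$, the mean squared error of $\hat W$ under $\mathcal N(\mu,\sigma^2I_d)$ is at most $\sigma^2D$.

The first property is the guarantee produced by the procedure of [1, Fig. 1].

### A. The Exact Exponent for a Fixed Sample Size

**Theorem 3.** Fix $d\ge1$, $m\ge2$ and $\delta,\alpha>0$ with $\delta+\alpha<1$. Let $\chi_q$ be the $q$-quantile of the chi-square distribution with $d(m-1)$ degrees of freedom. Then
$$\lim_{\varepsilon\to\infty}-\frac1\varepsilon\log D_m(\varepsilon,\delta,\alpha)=E_d(\kappa^*),\qquad\kappa^*:=\frac{\chi_{1-\delta}}{\chi_\alpha}.$$

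*Proof.* See Appendix E.

Since $\kappa^*$ is finite, two samples already give a strictly better exponent than LDP. This holds even if the LDP mechanism is tuned with knowledge of $\mu$ and $\sigma$.

**Example 2.** Take $\alpha=1/2$ and $\delta=10^{-9}$, the failure probability used in the Laplace experiments of [1]. For $d=1$, the optimal exponent is about $0.79$ with $101$ samples and about $0.90$ with $1001$ samples. For $d=3$, $150$ samples give $\kappa^*\approx1.46<3/2$, and hence the full known-distribution exponent.

### B. Sample Complexity

We now let $m$ and $\delta$ vary with $\varepsilon$, and ask when the distortion is within a constant factor of the known-distribution optimum $D_0(\varepsilon)$.

**Theorem 4.** Let $0<\delta\le1/8$, and put
$$m^*:=\begin{cases}\varepsilon^2\log(1/\delta),&d\le2,\\ \log(1/\delta),&d\ge3.\end{cases}$$

1. There is $C=C(d)$ such that $D_m(\varepsilon,\delta,\tfrac14)\le C\,D_0(\varepsilon)$ whenever $\varepsilon\ge C$ and $m\ge Cm^*$.
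2. For every $F\ge1$ there are $c>0$ and $\varepsilon_1$, depending only on $d$ and $F$, such that the following holds. If $\varepsilon\ge\varepsilon_1$, $m\ge1$ and $D_m(\varepsilon,\delta,\tfrac14)\le F\,D_0(\varepsilon)$, then $m\ge cm^*$.

*Proof.* See Appendix F.

**Remark 3.** The dependence on $\varepsilon$ appears only in low dimension. For $d\le2$, a constant fraction of the optimal distortion arises where $|X|^2$ is of order $\varepsilon$. Knowing the density there within a constant factor requires the variance to relative accuracy $1/\varepsilon$. For $d\ge3$, the distortion arises near the mean, where a rough estimate suffices.

## VII. Related Work

Estimation of the data distribution is studied for average-case leakage measures by Diaz et al. [10] and for robust LDP by Lopuhaä-Zwakenberg and Goseling [11]. Saeidian et al. [12] study Hamming distortion under maximal leakage with sets of priors. The work closest to ours is [1]. More recently, Grosse et al. [13] consider PML over distributions whose density is bounded below relative to a reference measure, and derive contraction bounds and rates for testing and mean estimation. The sets $\mathcal Q(\kappa,c_0)$ are of this type. We are not aware of earlier versions of Theorem 1 for $\beta>0$, of the exponent (7), or of Theorems 3 and 4.

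The two extreme cases have close precedents, and we do not claim their rates as new. With a known distribution, the problem resembles quantization with equally likely cells. The rate $J$ agrees with the results of Giles et al. [14] for $d=1$ and of Quattrocchi [15] for $d\ge3$. At the other extreme, the scalar exponent $2/3$ is that of the staircase mechanism of Geng and Viswanath [16].

Several of our tools are borrowed. Lemma 2 follows the greedy method of [7], and estimating a clustering cost by a sum of local radii appears in Bădoiu et al. [8]. Clustering with a minimum cluster size was used for anonymity by Aggarwal et al. [17]. Floors are a form of randomized response [18], and confining them to groups resembles the block-structured LDP of Acharya et al. [19]. The mixture over the mean in Appendix E is the least favorable distribution that Lehmann and Stein [9] used for testing a normal variance.

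## VIII. Conclusion and Discussions

We have determined how much the estimation-based approach of [1] can be improved for squared error. On $\ell_1$-balls, quantizers with local floors are optimal for every distribution with finite second moment, up to the constants in Theorem 1. For isotropic normal data and large budgets, they can beat the reduced-budget design by an exponential factor. In the same setting, the ball is itself an exponentially costly summary of the samples. Designing within the normal model attains the optimal exponent for every $m\ge2$.

**Future work:** Our constant factors are not sharp, and we do not treat small $\varepsilon$, growing dimension or general covariance matrices. The probability $\delta$ in Definition 3 is over the design stage only. Our lower bounds therefore do not cover mechanisms that may also violate the leakage bound on a small set of outputs. We also treat the design samples as non-sensitive, and do not determine the cost of protecting them.

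## Appendix A: Proof of Theorem 1

*Lower bound.* Apply Lemma 1 to the members of $\mathcal B_\beta(P)$ that are absolutely continuous with respect to $P$. Fix $y$ and $r>\rho(y)$, and take $f$ as in (3). Since $P[f]\ge a$, we have $P(B(y,r))\ge a/2$.

The open ball $B^*:=B(y,R_{\beta/2}(y))$ has mass at most $\beta/2\le1/2$. Conditioning $P$ on the complement of $B^*$ moves it by $2P(B^*)\le\beta$ in $\ell_1$. Feasibility for this conditional distribution gives $\int_{(B^*)^c}f\,dP\ge a/2$. By (3),
$$r^2P(B(y,r))\ge\tfrac a2\,R_{\beta/2}(y)^2.$$
The two inequalities show that $r\ge r_{a/2,\beta/2}(y)$. Hence $\rho\ge r_{a/2,\beta/2}$, and Lemma 1 gives the lower bound.

*Radii for the upper bound.* The function $R_\tau$ is 1-Lipschitz. So is $r_{b,\tau}$, because $B(y,r)\subseteq B(y',r+\Delta)$ for $\Delta=|y-y'|$, and
$$\max\{1,R/r\}\ge\frac{R+\Delta}{r+\Delta}. \tag{8}$$
Fix $\eta>0$, and put $R:=R_\beta+\eta$ and $r:=r_{4a,\beta}+2\eta$. The radius $r_{4a,\beta}+\eta$ satisfies the inequality in Definition 2. So (8) with $\Delta=\eta$ gives
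$$P(B(y,r(y)))\ge4a\max\{1,R(y)/r(y)\}^2. \tag{9}$$
Apply Lemma 2 to $r$ to obtain $y_j$, $B_j$ and $C_j$. If $\beta=0$, the mechanism (4) with zero floors is private, and (5) with $\lambda=0$ proves the bound as $\eta\to0$. Assume now that $\beta>0$.

*Groups.* Apply Lemma 2 also to $R$. This gives coarse cells with centers $c_k$, each containing the ball $B(c_k,R(c_k))$ of mass at least $\beta$. Order each coarse cell by distance from its center, and cut it into consecutive groups of mass $\beta$. The last group may be lighter, and the first is taken inside the ball.

If $P$ has ties in this order, append an independent uniform variable to the input and use it to break them. The mechanism can generate this variable itself, and appending it does not change $\ell_1$-distances.

For $z$ in the first group of a coarse cell, let $G(z)$ be that group. For $z$ in a later group, let $G(z)$ be the preceding group. With $Z\sim P$, we have:

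- (i) $P(G(z))=\beta$ for every $z$.
- (ii) $\mathbb P[x\in G(Z)]\le2\beta$ for every $x$.
- (iii) If $x\in G(z)$, then $|x-z|\le4R(z)$.

For (iii), note that $x$ and $z$ both lie within $\max\{|z-c_k|,R(c_k)\}\le2R(z)$ of their coarse center $c_k$.

*Floors.* Define
$$h_j(x):=\frac{2a}\beta\,\mathbb P[x\in G(Z)\mid Z\in B_j].$$
The balls $B_j$ are disjoint and have mass at least $4a$, so (ii) gives $H\le1$. Every $Q\in\mathcal B_\beta(P)$ has $Q(G(z))\ge\beta/2$ by (i). Hence $Q[h_j]\ge a$, and the mechanism (4) is private on the ball.

By (i), $P[h_j]=2a$. By (iii) and the Lipschitz property of $R$, the floor $h_j$ vanishes at distance greater than $5r_j+4R(y_j)$ from $y_j$. Using (9),
$$P\big[h_j|\cdot-y_j|^2\big]\le162\,a\max\{r_j,R(y_j)\}^2\le\tfrac{81}2\,r_j^2P(B_j).$$
Now (5) gives $D(W)\le166\,\mathbb E\,r(X)^2$. Let $\eta\to0$. $\blacksquare$

## Appendix B: Proof of Corollary 1

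We use $p$, $s$ and $P_\kappa$ from Section V, and first record four estimates that are also needed later.

For $u=|y|$ and $1\le\kappa\le K$, with constants depending on $d$ and $K$,
$$P_\kappa(B(y,r))\asymp r^dp(u)^\kappa\qquad(0<r\le s(u)), \tag{10}$$
because $\big||x|^2-u^2\big|\le2$ on this ball. Next,
$$P(B(y,r))\gtrsim r^dp(u)\qquad(0<r\le1+u). \tag{11}$$
This is clear for $u\le1$. For $u>1$, the ball contains a ball of radius $r/4$ inside $\{|x|\le u\}$.

For $U\ge1$, put $w=(u-U)/s(U)$. For $u\ge U$ we have $u\le U(1+w)$ and $p(u)/p(U)\le e^{-w/2}$. So for fixed $k\ge0$ and $\zeta>0$,
$$\int_U^\infty u^{d-1}(1+w)^k\Big(\frac{p(u)}{p(U)}\Big)^\zeta du\lesssim U^{d-1}s(U). \tag{12}$$
The right side is of the order of the volume of a shell of width $s(U)$ at radius $U$. On such a shell, $p$ and $s$ vary by bounded factors.

Finally, suppose that $\tau$ is small and that $V\ge1$ satisfies $p(V)\asymp\tau V^d$. Then $V^2\sim2\log(1/\tau)$ and
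$$\tau^{2/d}\int_0^Vu^{d-1}p(u)^{1-2/d}\,du\asymp J(\tau). \tag{13}$$
Indeed, the integral has order $1/(Vp(V))$ for $d=1$, order $V^2$ for $d=2$, and order $1$ for $d\ge3$.

*Evaluation of $\Psi$.* Let $b\le\tau$, with $\tau$ small. By continuity of the ball masses, $P(B(y,R_\tau(y)))=\tau$. The radius $r=r_{b,\tau}(y)$ therefore satisfies
$$r\le R_\tau(y),\qquad r^2P(B(y,r))=bR_\tau(y)^2. \tag{14}$$

Put $\gamma(u):=(\tau/p(u))^{1/d}$. Let $\Lambda$ be a large constant, and let $V\ge1$ solve $\Lambda\gamma(V)=s(V)$. For $u\le V$, (10) gives $R_\tau(y)\le\Lambda\gamma(u)\le s(u)$, and then $R_\tau(y)\asymp\gamma(u)$. By (14),
$$r\asymp(b/\tau)^{1/(d+2)}\gamma(u).$$
By (13), the region $u\le V$ contributes order $(b/\tau)^{2/(d+2)}J(\tau)$ to $\Psi(b,\tau)$.

For $u>V$, put $w=(u-V)/s(V)$. The Lipschitz property gives $R_\tau(y)\le s(V)(1+w)\le1+u$. By (11) and (14),
$$r\lesssim(b/\tau)^{1/(d+2)}\,s(V)\,(1+w)^{2/(d+2)}\Big(\frac{p(V)}{p(u)}\Big)^{1/(d+2)}.$$
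By (12) with $\zeta=d/(d+2)$, this region contributes at most a constant times the contribution of the shell $V-s(V)\le u\le V$.

If instead $\tau<b$, then $r_{b,\tau}=R_b=r_{b,b}$. So whenever $b$ and $\tau$ are small,
$$\Psi(b,\tau)\asymp\Big(\frac b{b+\tau}\Big)^{2/(d+2)}J(b+\tau).$$
Both sides of Theorem 1 thus have order $e^{-2(\varepsilon-\varepsilon')/(d+2)}J(e^{-\varepsilon'})$. The case $\beta=0$ gives the rate of $D_0$, and (6) follows. $\blacksquare$

## Appendix C: Proof of Theorem 2

Constants in this appendix may depend on $d$, $K$ and $c_0$.

*Lower bound.* Apply Lemma 1 with $\mathcal Q=\{P_\kappa\}$. It suffices to show $\rho(y)\gtrsim g(u)$, where $u=|y|$. This is clear if $\rho(y)\ge s(u)$. Otherwise take $\rho(y)<r\le s(u)$ and $f$ as in (3).

We claim that whenever $\Delta:=|x-y|\ge r$,
$$\frac{p(|x|)^{\kappa-1}}{\Delta^2}\lesssim\frac{p(u)^{\kappa-1}}{r^2}+s(u)^2. \tag{15}$$
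For $u\le1$, this holds because $p(u)^{\kappa-1}\gtrsim1$. For $u>1$ and $\Delta\ge u/2$, the left side is at most $4/u^2$.

In the remaining case, $u>1$ and $r\le\Delta\le u/2$. Since $|x|^2\ge u^2-2u\Delta$, the left side is at most
$$p(u)^{\kappa-1}e^{(\kappa-1)u\Delta}/\Delta^2.$$
This expression is log-convex in $\Delta$, so it is largest at an endpoint. At $\Delta=r$ it is at most $e^Kp(u)^{\kappa-1}/r^2$, since $ur\le1$. At $\Delta=u/2$ it equals $4/u^2$. This proves (15).

We have $dP_\kappa/dP=\kappa^{d/2}p(|x|)^{\kappa-1}$. Split $P_\kappa[f]$ into the parts inside and outside $B(y,r)$. By (15), (3) and (10),
$$\begin{aligned}a\le P_\kappa[f]&\lesssim P_\kappa(B(y,r))+\Big(\frac{p(u)^{\kappa-1}}{r^2}+s(u)^2\Big)r^2P(B(y,r))\\&\lesssim r^dp(u)^\kappa+r^{d+2}p(u)s(u)^2.\end{aligned}$$
Hence $r\gtrsim\min\{g_1(u),g_2(u)\}$. Letting $r\downarrow\rho(y)$ proves the lower bound.

*Upper bound.* Call a radius $r$ *admissible* at $y$ if $P(B(y,r))\ge2a$ and at least one of the following holds:

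- (a) $c_0P_\kappa(B(y,r))\ge2a$.
- (b) $r^2P(B(y,r))\ge2a(1+|y|)^2$.

For $a<1/2$, there is a least admissible radius $r(y)>0$. If $r$ is admissible at $y$, then $r+|y-y'|$ is admissible at $y'$, where case (b) uses (8). So $r(\cdot)$ is 1-Lipschitz, and Lemma 2 applies with $b=2a$.

Set $h_j\equiv0$ if $B_j$ satisfies (a), and $h_j\equiv a$ otherwise. There are at most $1/(2a)$ cells, so $H\le1/2$. Let $Q\in\mathcal Q(\kappa,c_0)$. In the first case, $QW(y_j)\ge Q(B_j)/2\ge a$. In the second case, $QW(y_j)\ge a$ directly, and (b) gives
$$P\big[h_j|\cdot-y_j|^2\big]=a(d+|y_j|^2)\le\tfrac d2\,r_j^2P(B_j).$$
So $W$ is private on $\mathcal Q(\kappa,c_0)$, and (5) gives $D(W)\lesssim\mathbb E\,r(X)^2$.

It remains to compare $r$ with $g$. The function $\gamma:=\min\{g_1,g_2\}$ is increasing. By (10), there is a constant $\Lambda\ge1$ such that $\Lambda\gamma(u)$ is admissible whenever it is at most $s(u)$. Indeed, if $\gamma=g_1$, then (a) holds, and the mass condition follows from $p\ge p^\kappa$. If $\gamma=g_2$, then (b) holds, and the mass condition follows because the radius is at most $1$.

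For large $\varepsilon$, the equation $\Lambda\gamma(U)=s(U)$ has a solution $U\ge1$. For $u\le U$, we have $r(y)\le\Lambda g(u)$. For $u>U$, we have $r(y)\le s(U)+u-U$ and $g(u)\ge s(u)/\Lambda$. By (12),
$$\mathbb E\big[r(X)^2;|X|>U\big]\lesssim U^{d-1}s(U)^3p(U)\lesssim\mathbb E\big[g(|X|)^2;\,U\le|X|\le U+s(U)\big].$$
Thus $D(W)\lesssim\Phi_\kappa(a)$. $\blacksquare$

*The LDP mechanism of Remark 1.* Drop option (a), so that every floor equals $a$. Then $a\le W(y_j|x)\le1$ for all $j$ and $x$, which implies $\varepsilon$-LDP. The same argument with $\gamma=g_2$ gives $D(W)\lesssim\mathbb E\,g_2(|X|)^2\lesssim a^{2/(d+2)}$.

## Appendix D: Proof of Corollary 2

By Theorem 2, we must evaluate
$$\Phi_\kappa(a)\asymp\int_0^\infty u^{d-1}p(u)g(u)^2\,du.$$

*The case $\kappa=1$.* Here $g_2^{d+2}=g_1^d(1+u)^2\ge g_1^ds^2$, so
$$g=\min\{g_1,s\}. \tag{16}$$
Let $V$ solve $g_1(V)=s(V)$. By (13), the range $u\le V$ contributes order $J(a)$. By (12), the range $u>V$ contributes at most a constant times the last shell before $V$. Hence $\Phi_1(a)\asymp J(a)$, which agrees with the claim in every dimension.

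*The case $\kappa>1$.* Put $\theta:=2/((d+2)\kappa-d)$. Then
$$(g_1/g_2)^{d(d+2)/2}=a\,s(u)^dp(u)^{-1/\theta}.$$
The right side is log-convex, is less than $1$ at $u=0$, and tends to infinity. It therefore crosses $1$ at a single point $T$. At this point,
$$p(T)=\big(a\,s(T)^d\big)^\theta,\qquad T^2\sim2\theta\varepsilon,\qquad g_1(T)^2=(1+T)^2p(T)^{\kappa-1}.$$
The last identity shows that $g_1(T)<s(T)$ for large $\varepsilon$. So $g=g_1$ on $[0,T]$.

Beyond $T$, we use $g\le g_2$. By (12) with $\zeta=d/(d+2)$, this range contributes at most a constant times the last shell before $T$. Thus
$$\Phi_\kappa(a)\asymp a^{2/d}\int_0^Tu^{d-1}p(u)^{1-2\kappa/d}\,du.$$
The integral has order $1$ if $\kappa<d/2$, and order $T^d\asymp\varepsilon^{d/2}$ if $\kappa=d/2$. If $\kappa>d/2$, it has order $T^{d-2}p(T)^{1-2\kappa/d}$, and so
$$\Phi_\kappa(a)\asymp T^{d-2}p(T)g_1(T)^2\asymp T^dp(T)^\kappa\asymp\varepsilon^{d(1-\kappa\theta)/2}a^{\kappa\theta}.$$
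In this last case $\kappa\theta=E_d(\kappa)$. $\blacksquare$

## Appendix E: Proof of Theorem 3

Completing the square shows that, for $0<v<v'$,
$$\mathcal N(\xi,vI_d)\le\Big(\frac{v'}v\Big)^{d/2}\exp\Big(\frac{|\xi-\xi'|^2}{2(v'-v)}\Big)\,\mathcal N(\xi',v'I_d). \tag{17}$$
Let $\bar Z$ be the sample mean, $S:=\sum_i|Z_i-\bar Z|^2$ and $\nu:=d(m-1)$. Then $S/\sigma^2$ is chi-square with $\nu$ degrees of freedom.

*Achievability.* Fix $\lambda>1$, and put $\kappa:=\lambda^4\kappa^*$ and $\hat\sigma^2:=\lambda^2S/\chi_\alpha$. The design standardizes the input to $X'=(X-\bar Z)/\hat\sigma$. It applies the mechanism of Theorem 2 for $\mathcal Q(\kappa,c_0)$ to obtain $Y'$, with $c_0$ chosen below, and releases $\bar Z+\hat\sigma Y'$.

Given the samples, $X'\sim\mathcal N(\xi,vI_d)$, where $\xi=(\mu-\bar Z)/\hat\sigma$ and $v=\sigma^2/\hat\sigma^2$. The law of $(\xi,v)$ does not depend on $(\mu,\sigma)$. Moreover,
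$$\mathbb P[v<\lambda/\kappa]=\mathbb P[S/\sigma^2>\lambda\chi_{1-\delta}]<\delta,$$
$$\mathbb P[v>1/\lambda]=\mathbb P[S/\sigma^2<\chi_\alpha/\lambda]<\alpha.$$
Choose $M$ so that the event $\{|\xi|\le M,\ 1/M\le v\le M\}$ fails with probability less than the slack in each of these inequalities. On this event, (17) provides constants $c_0$ and $C$, independent of $\varepsilon$, with the following properties.

- If $v\ge\lambda/\kappa$, then $\mathcal N(\xi,vI_d)\ge c_0P_\kappa$, so the mechanism is private.
- If $v\le1/\lambda$, then $\mathcal N(\xi,vI_d)\le CP$. Since $\hat\sigma^2\le M\sigma^2$, the distortion is at most a constant times $\sigma^2\Phi_\kappa(a)$.

By Corollary 2, the exponent is at least $E_d(\lambda^4\kappa^*)$. Let $\lambda\downarrow1$ and use the continuity of $E_d$.

*Converse.* Since $\delta+\alpha<1$, we have $\kappa^*>1$. Fix $1<\kappa'<\kappa<\kappa^*$, and take any design that meets Definition 3 with value $D$. Let $\mathcal E$ be the event that its mechanism has distortion at most $D$ under $P=\mathcal N(0,I_d)$. We compare two laws for the samples.

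- Under $\mathbb P_1$, the samples are independent with law $P$.
- Under $\mathbb P_0$, we first draw $\mu\sim\mathcal N\big(0,\tfrac{1-1/\kappa}{m}I_d\big)$. Given $\mu$, the samples are independent with law $\mathcal N(\mu,I_d/\kappa)$.

Under both laws, $\bar Z\sim\mathcal N(0,I_d/m)$, and $\bar Z$ is independent of the residuals $Z_i-\bar Z$. The likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ is therefore $\kappa^{-\nu/2}e^{(\kappa-1)S/2}$, which increases with $S$.

We have $\mathbb P_1(\mathcal E)\ge1-\alpha=\mathbb P_1[S\ge\chi_\alpha]$. The Neyman–Pearson lemma gives
$$\mathbb P_0(\mathcal E)\ge\mathbb P_0[S\ge\chi_\alpha]=:\delta'.$$
Under $\mathbb P_0$, the variable $\kappa S$ is chi-square with $\nu$ degrees of freedom. Since $\kappa\chi_\alpha<\chi_{1-\delta}$, it follows that $\delta'>\delta$.

Choose $M$, independent of $\varepsilon$ and of the design, with $\mathbb P_0[|\mu|>M]<\delta'-\delta$. Under $\mathbb P_0$, privacy with respect to $\mathcal N(\mu,I_d/\kappa)$ fails with probability at most $\delta$. Hence there is a mechanism $W$ with $D(W)\le D$ that satisfies $\varepsilon$-PML with respect to $\mathcal N(\mu,I_d/\kappa)$ for some $|\mu|\le M$.

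By (17), $\mathcal N(\mu,I_d/\kappa)\le CP_{\kappa'}$, with $C$ independent of $\varepsilon$. By (1), $W$ then satisfies $(\varepsilon+\log C)$-PML with respect to $P_{\kappa'}$. Thus
$$D_m(\varepsilon,\delta,\alpha)\ge D^*(\varepsilon+\log C,\{P_{\kappa'}\}).$$
Corollary 2 bounds the exponent by $E_d(\kappa')$. Let $\kappa'\uparrow\kappa^*$. $\blacksquare$

## Appendix F: Proof of Theorem 4

Write $L:=\log(1/\delta)\ge3\log2$, and keep the notation of Appendix E. Recall that $D_0(\varepsilon)\asymp\Phi_1(a)\asymp J(a)$.

*Part 1.* Assume $\varepsilon\ge20$. Let $\eta:=1/\varepsilon$ if $d\le2$, and $\eta:=1/20$ if $d\ge3$. Standard chi-square and normal tail bounds give
$$\mathbb P\Big[\Big|\frac{S}{\nu\sigma^2}-1\Big|>\frac\eta2\Big]\le2e^{-\nu\eta^2/32},\qquad\mathbb P\big[|\bar Z-\mu|>\eta\sigma\big]\le2d\,e^{-m\eta^2/(2d)}.$$
Their sum is at most $\delta$ once $m\ge Cm^*$.

Use the design of Appendix E with $\hat\sigma^2:=S/(\nu(1-2\eta))$ and $\kappa:=1/(1-4\eta)$. Outside the two events above,
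$$1-3\eta\le v\le1-\eta,\qquad|\xi|\le\eta.$$
By (17), $c_0P_\kappa\le\mathcal N(\xi,vI_d)\le C'P$, where $c_0$ and $C'$ depend only on $d$. So with probability at least $1-\delta\ge3/4$, the mechanism is private and has distortion $\lesssim\sigma^2\Phi_\kappa(a)$.

If $d\ge3$, then $\kappa=5/4<d/2$, and Corollary 2 gives $\Phi_\kappa(a)\asymp\Phi_1(a)$.

If $d\le2$, then $(\kappa-1)\varepsilon\le5$. For $u^2\le2\varepsilon$, we have $g_1(u)\le e^5(a/p(u))^{1/d}$. For $u^2>2\varepsilon$, we have $s(u)\le1\le(a/p(u))^{1/d}$. So $g\le e^5\min\{(a/p)^{1/d},s\}$ everywhere, and (16) gives $\Phi_\kappa(a)\le e^{10}\Phi_1(a)$.

*Part 2.* Put
$$\kappa:=1+\min\big\{d,\ \sqrt{L/(dm)}\big\}.$$
The relative entropy of $P^m$ with respect to $P_\kappa^m$ is
$$\frac{md}2(\kappa-1-\log\kappa)\le\frac{md(\kappa-1)^2}4\le\frac L4.$$
Take any design with value $D$, and let $\mathcal E$ be as in Appendix E. Then $P^m(\mathcal E)\ge3/4$, so data processing gives
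$$\tfrac34\log\frac1{P_\kappa^m(\mathcal E)}\le\frac L4+\log2\le\frac{7L}{12}.$$
Hence $P_\kappa^m(\mathcal E)\ge e^{-7L/9}>\delta$. Some mechanism produced by the design therefore has $D(W)\le D$ and is private for $P_\kappa$. By Theorem 2 with $K=d+1$,
$$D_m(\varepsilon,\delta,\tfrac14)\gtrsim\Phi_\kappa(a). \tag{18}$$

Suppose first that $d\ge3$. If $m\le L/d^3$, then $\kappa=d+1$, and Corollary 2 shows that $\Phi_\kappa(a)/J(a)\to\infty$. For large $\varepsilon$, this contradicts the assumed bound on $D_m$. So $m>L/d^3$.

Now let $d\le2$. Fix $t>0$, and suppose that $(\kappa-1)\varepsilon\ge2t$. Put $\tilde g(u):=(ae^t/p(u))^{1/d}$. If $u^2\ge\varepsilon$ and $\varepsilon^2\ge e^t$, then
$$g_1\ge\tilde g,\qquad g_2^{d+2}=\tilde g^{\,d}s^2(1+u)^4e^{-t}\ge\tilde g^{\,d}s^2.$$
So $g\ge\min\{\tilde g,s\}$ on this range.

Let $V$ solve $\tilde g(V)=s(V)$. Then $V^2\sim2\varepsilon$, and for $d\le2$ the integrand in (13) is increasing. For large $\varepsilon$, the range $\sqrt\varepsilon\le u\le V$ thus carries at least a quarter of the integral in (13), taken with $\tau=ae^t$. Consequently,
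$$\Phi_\kappa(a)\gtrsim J(ae^t)\gtrsim e^tJ(a)$$
for all $\varepsilon\ge\varepsilon_1(t)$, with implied constants independent of $t$.

Choose $t=t(d,F)$ large enough that this and (18) contradict $D_m\le FD_0$. It follows that $(\kappa-1)\varepsilon<2t$. For $\varepsilon>2t$, this means $\sqrt{L/(dm)}<2t/\varepsilon$, that is,
$$m>\frac{\varepsilon^2L}{4dt^2}.\qquad\blacksquare$$
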